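# When does an associative memory with continuous topology settle? An exact criterion on the sigmoid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Hopfield dynamics $\partial_t v=-v+g(Tv)$ on a continuum of neurons, with a bounded symmetric kernel $T$ and an odd Lipschitz sigmoid $g$ that is $C^1$, with positive slope, near the origin. We determine exactly the sigmoids for which every trajectory converges, whatever the kernel. They are the $C^\infty$ sigmoids whose rate of polynomial approximation, after an explicit regularization, defines a quasianalytic class. For every other sigmoid there is a kernel for which the generic trajectory goes round a circle of states infinitely many times and no state is stable. If $g$ is not $C^\infty$, this kernel can be taken continuous and of rank at most five. In particular, a piecewise analytic sigmoid guarantees convergence on a continuum only if it is analytic, although it always does so in finite networks.

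**Keywords:** associative memory, continuous topology, Hopfield model, convergence, quasianalytic classes, Łojasiewicz inequality.

## 1 Introduction

Cohen and Grossberg [2] and Hopfield [3] showed that a network of graded response neurons with symmetric synapses has an energy which decreases in time. A memory needs more than this: each cue should lead to one state, the answer of the network. A decreasing energy only drives the system towards the *set* of stationary states. For finitely many neurons, Forti and Tesi closed this gap for piecewise linear [4] and analytic [5] response functions.

The article [1] replaces the finite set of neurons by a continuum, with the aim of keeping the retrieval properties of the finite model. It shows that the energy decreases for a general sigmoid and a general symmetric kernel. It does not decide whether a cue leads to a state at all.

In this paper we answer that question for each individual sigmoid, the kernels being bounded and symmetric (Theorem 2.1). Either every trajectory of every network converges, or there is a network in which the generic trajectory never does. A quasianalyticity condition on $g$ decides between the two cases. The hyperbolic tangent is on the first side. The clipped linear function and $s/(1+|s|)$ are on the second. So is every sigmoid obtained by changing $\tanh$ on a bounded set, however slightly and smoothly.

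Several earlier results are related to ours. For analytic $g$, convergence follows the method of Łojasiewicz and Simon [6], which is familiar for nonlocal equations (see [7]), and we do not claim that case as new. Smooth gradient flows with a spiralling trajectory are classical [8]. Nonconvergent solutions have been built for parabolic equations by designing the nonlinearity [9], and for a nonlocal flow with a nonmonotone nonlinearity by designing the initial state [10]. Here the nonlinearity is monotone and prescribed, the initial state is generic, and the condition obtained is both necessary and sufficient.

Section 2 states the criterion and Section 3 proves convergence. Section 4 constructs a sphere of stationary states, Section 5 draws a spiral valley on it, and Section 6 shows that generic trajectories follow the valley. Section 7 compares the result with finite networks.

## 2 Basic definitions and first results

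Let $K\subset\mathbb R^D$ be compact, with Lebesgue measure $|K|>0$. The activity $v(t)\in L^2(K)$ evolves according to

$$\dot v=-v+g(Tv),\qquad (Tv)(x)=\int_K T(x,y)v(y)\,dy. \tag{1}$$

A *kernel* is a bounded, measurable, symmetric real function $T$. A *sigmoid* is an odd nondecreasing function $g:\mathbb R\to[-1,1]$, with a Lipschitz constant $L$, which is $C^1$ near $0$ and has $g'(0)>0$. The letters $c,C$ denote positive constants that may change. A function is *flat* at a point if it vanishes there with all its derivatives.

### 2.1 The criterion

Let $E_n(f;Q)$ be the uniform distance on $Q$ from $f$ to the polynomials of degree less than $n$. We omit $Q$ when it is $[-1,1]$. For $R>0$ and $t\ge0$ put

$$w_R(n)=\log\frac{e}{E_n(g;[-R,R])},\qquad W_R(t)=\inf_{n\ge1}\Big(1+\frac tn\Big)w_R(n). \tag{2}$$

The factor $1+t/n$ reflects the ability of a network to produce harmonics of a signal of degree $n$.

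The function $W=W_R$ is nondecreasing in $t$ and nonincreasing in $R$. Moreover

$$W(t)/t\ \text{ is nonincreasing},\qquad W(n)\le 2w_R(n),\qquad 1\le W(t)\le C(1+t). \tag{3}$$

If $g\in C^\infty$, Jackson's theorem gives $w_R(n)/\log n\to\infty$. Since $W(t)\ge\min\{\sqrt t,\,w_R(\lceil\sqrt t\,\rceil)\}$, we then have

$$W(t)/\log t\to\infty. \tag{4}$$

Let $\mathcal C_R$ be the class of functions $f$ on $[-1,1]$ with $E_n(f)=O(e^{-cW_R(n)})$ for some $c>0$. Under (4) these functions are $C^\infty$, by Markov's inequality.

**Definition.** The sigmoid $g$ is *quasianalytic* if it is $C^\infty$ and, for every $R$, no nonzero function in $\mathcal C_R$ is flat at a point.

**Theorem 2.1:** Let $g$ be a sigmoid.

(a) If $g$ is quasianalytic, then for every kernel every solution of (1) has finite length in $L^2(K)$ and converges to a stationary state.

(b) If $g$ is not quasianalytic, there are a kernel, continuous almost everywhere, and a simple closed curve $(v_\theta)_{\theta\in\mathbb R/2\pi\mathbb Z}$ of stationary states with the following property. For all $v(0)$ outside a meagre subset of $L^2(K)$, there is a continuous real function $\theta(t)$ such that

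$$\|v(t)-v_{\theta(t)}\|\to0\qquad\text{and}\qquad\theta(t)\to+\infty .$$

In particular, no stationary state is Lyapunov stable.

(c) If $g$ is not $C^\infty$, the kernel in (b) can be taken continuous and of rank at most five. The exceptional initial states then project into a Lebesgue null subset of a space of dimension at most five.

We call $g$ *piecewise analytic* if $\mathbb R$ is a finite union of closed intervals, on each of which $g$ is the restriction of a function analytic on a neighbourhood.

**Corollary 2.2:**

(i) Suppose that for each $R$ we have $w_R(n)\ge\chi_R(n)$ for large $n$. Here $\chi_R$ is positive, increasing and convex in $\log t$, with $\chi_R(t)/t$ nonincreasing and $\int^\infty\chi_R(t)t^{-2}dt=\infty$. Then (a) applies. This covers all analytic sigmoids, and also the rate $ct/\log t$.

(ii) Alternative (b) applies if $\sum w_R(n)/n^2<\infty$ for some $R$. It also applies if $g$ agrees on an interval, but not everywhere, with a function analytic on $\mathbb R$.

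(iii) A piecewise analytic sigmoid gives convergence for all kernels if and only if it is analytic.

*Proof:* (i) We have $\chi_R(t)/\log t\to\infty$, so $g$ is smooth, and (2) gives $W_R\ge c\chi_R$ for large $t$. For $f\in\mathcal C_R$, the Fourier coefficients of $f(\cos\tau)$ are therefore $O(e^{-c\chi_R(|n|)})$. By the Denjoy–Carleman theorem in Ostrowski's form, such a function is zero if it is flat at a point.

(ii) We may assume $g$ smooth. In the first case $\sum W_R(n)/n^2<\infty$. Under this condition Beurling's theorem [11, §6.1] provides a nonzero $f$ with $E_n(f)=O(e^{-W_R(n)})$ that vanishes on a set of positive measure. It is flat at a density point of that set. In the second case, the difference between $g$ and the analytic function belongs to $\mathcal C_R$ after rescaling, by (3).

(iii) A smooth piecewise analytic function is analytic. ∎

### 2.2 Energy and stationary states

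The local field $u=Tv$ satisfies $\dot u=-\rho(u)$, where $\rho(u)=u-Tg(u)$. With $G(s)=\int_0^sg$, put

$$\mathcal E(u)=\int\big(ug(u)-G(u)\big)-\tfrac12\langle Tg(u),g(u)\rangle .$$

This is the energy of [1] evaluated at $g(u)$, and it is bounded below. Since $|\int_a^b(s-a)\,dg(s)|\le L(b-a)^2/2$, we have

$$\mathcal E(\tilde u)-\mathcal E(u)=\langle\rho(u),g(\tilde u)-g(u)\rangle+O(\|\tilde u-u\|^2). \tag{5}$$

The next lemma holds on any finite measure space. It corrects the energy by a velocity term, as is usual for damped second order equations.

**Lemma 2.3:** The limit set of a solution of (1) is a nonempty compact connected set of stationary states. It attracts the solution, and $\dot v\to0$. Suppose also that, near some limit point $u^*$ of $u$,

$$|\mathcal E(u)-\mathcal E(u^*)|^{\alpha}\le C\|\rho(u)\|\qquad\text{for some }\alpha\in[\tfrac12,1). \tag{6}$$

Then $\int_0^\infty\|\dot v\|\,dt<\infty$.

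*Proof:* The curve $V=g(u)$ is Lipschitz. By (5) and the monotonicity of $g$, almost everywhere in time

$$\dot{\mathcal E}=-\langle\dot u,\dot V\rangle\le-\|\dot V\|^2/L.$$

From $\ddot u=-\dot u+T\dot V$ we get $\frac d{dt}\|\dot u\|^2\le-\|\dot u\|^2+\|T\|^2\|\dot V\|^2$. Hence $\mathcal L=L\|T\|^2\mathcal E+\|\rho\|^2$ satisfies $\dot{\mathcal L}\le-\|\dot u\|^2$.

As $\dot u$ is Lipschitz, it tends to $0$. So does $\dot v=g(u)-v$, because $\ddot v=-\dot v+\dot V$. The orbit of $u$ is precompact, since $T$ is compact and $v$ is bounded. This gives the first assertions.

Under (6) the same inequality holds for $\mathcal L$. While $u$ is near $u^*$ and not at rest,

$$-\frac d{dt}\big(\mathcal L-\mathcal L(u^*)\big)^{1-\alpha}\ge c\|\dot u\|.$$

Thus, once $u$ is close enough to $u^*$, it cannot leave the neighbourhood and its remaining length is finite. The equation for $\ddot v$ then gives $\int\|\dot v\|<\infty$. ∎

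## 3 Quasianalytic sigmoids

Assume that $g$ is quasianalytic. Fix $R$, and put $W=W_R$ and $\delta_n=W(n)/n$. A function on an open subset of $\mathbb R^d$ is *of class $\mathcal C$* if every point is the centre of a cube $Q$ with $E_n(f;Q)=O(e^{-cW(n)})$ for some $c>0$.

We use the following result of Bierstone and Milman [12, §3, Theorem 5.9 and §6]. Consider a class of algebras of smooth functions that contains the polynomials and has no nonzero flat germs. Assume it is closed under composition, differentiation, local inversion, and division by a coordinate when the quotient is smooth. Then the class admits resolution of singularities, and near any point $z^*$ each of its functions satisfies

$$|f(z)-f(z^*)|^\alpha\le C|\nabla f(z)|\qquad\text{for some }\alpha\in[\tfrac12,1). \tag{7}$$

**Lemma 3.1:**

(i) If $E_n(f;Q)=O(e^{-cW(n)})$, the best approximants $P_n$ converge to $f$ on $Q$, with each derivative, at the rate $O(e^{-cW(n)/2})$. Each derivative of $P_n$ is bounded, uniformly in $n$, on a complex $c'\delta_n$-neighbourhood of any smaller concentric cube.

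(ii) Conversely, suppose that for large $n$ there are uniformly bounded holomorphic functions $f_n$ on the complex $c\delta_n$-neighbourhood of $Q$, with $|f-f_n|\le Ce^{-cW(n)}$ on $Q$. Then $E_n(f;Q)=O(e^{-c'W(n)})$.

(iii) Functions of class $\mathcal C$ satisfy (7).

*Proof:* (i) By Markov's inequality, a derivative of order $r$ of $P_{l+1}-P_l$ is $O(l^{2r}e^{-cW(l)})$ on $Q$. By Bernstein's growth estimate, this bound increases at most by a factor $e^{Cl\delta}$ at complex distance $\delta$ from the smaller cube. For $l\le n$ we have $l\delta_n\le W(l)$. Sum over $l$, using (4).

(ii) The Chebyshev coefficients of $f_n$ of total degree $l$ are $O(e^{-c\delta_nl})$. Truncation at degree $n$ costs $O(n^de^{-cW(n)})$, and (4) absorbs the power of $n$.

(iii) Closure under differentiation follows from (i). Division by $z_1$ near $\{z_1=0\}$ follows from the formula $f/z_1=\int_0^1\partial_1f(sz_1,z_2,\dots)\,ds$.

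For a composition, compose the approximants. The inner one is real on the real cube and has bounded derivative by (i). It therefore maps a $c''\delta_n$-neighbourhood into the region where the outer one is bounded, and (ii) applies. This also covers sums, products and division by a nonvanishing coordinate.

For a local inverse, note that $P_n\to f$ in $C^2$. So for large $n$ the maps $P_n$ have inverses on a fixed real cube, within $O(e^{-cW(n)})$ of $f^{-1}$. By (i) and the quantitative inverse function theorem, these extend holomorphically to a distance $c''\delta_n$ from each real point. Again (ii) applies.

Finally, restrict a flat germ to the segments through its base point. The restrictions belong to $\mathcal C_R$, so they vanish. ∎

*Proof of Theorem 2.1(a):* Let $u^*$ be a limit point of $u$. It is bounded, since $u^*=Tg(u^*)$. Take $R>\|u^*\|_\infty+1$.

Split $T=T_1+T_2$, where $T_1$ is a finite part of the spectral expansion and $\|T_2\|\le1/(2L)$. Eigenfunctions with nonzero eigenvalue are bounded, so both parts have bounded kernels. For $z$ in the range of $T_1$, the equation

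$$U=z+T_2\,g(U) \tag{8}$$

has a unique solution $U(z)$, which is bounded and Lipschitz in $z$. For $z^*=T_1g(u^*)$ it is $u^*$. Put $f(z)=\mathcal E(U(z))$.

We claim that $f$ is of class $\mathcal C$ near $z^*$. The operator $I-T_2g'(u^*)$ is invertible on $L^2$. It is also invertible on $L^\infty$, because $T_2$ maps $L^2$ into $L^\infty$. Replace $g$ in (8) by its approximants $P_n$ on $[-R,R]$, to which Lemma 3.1(i) applies by (3).

For large $n$, the quantitative implicit function theorem in $L^\infty$ gives solutions $U_n(z)$ on a fixed real cube, with $\|U_n-U\|_\infty=O(e^{-cW(n)})$. They extend holomorphically, with bounded derivative, to its $c\delta_n$-neighbourhood. Form the energy with $P_n$ in place of $g$ and evaluate it at $U_n(z)$. This gives the functions required in Lemma 3.1(ii), and the claim follows.

Now let $u$ be close to $u^*$ in $L^2$, and put $z=T_1g(u)$. Then

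$$u-U(z)=\rho(u)+T_2\big(g(u)-g(U(z))\big).$$

So $\|u-U(z)\|\le2\|\rho(u)\|$, and consequently $\|\rho(U(z))\|\le C\|\rho(u)\|$. By (5),

$$|\mathcal E(u)-f(z)|\le C\|\rho(u)\|^2,\qquad|\nabla f(z)|\le C\|\rho(u)\|.$$

Thus (7) implies (6), and Lemma 2.3 concludes the proof. ∎

## 4 A sphere of stationary states

In Sections 4 to 6, $g$ is not quasianalytic. There are two cases.

- **Case A:** $g$ is not $C^\infty$.
- **Case B:** $g$ is $C^\infty$ and, for all large $R$, the class $\mathcal C_R$ contains a nonzero function with a flat point.

We build the network on an auxiliary probability space and move it to $K$ at the end. As in the ring model [13], a symmetry provides a continuum of stationary states. The task is to find which functions on this continuum can be obtained as overlaps with a fixed pattern.

### 4.1 Polynomials on the ball

Give the unit ball $\mathbb B\subset\mathbb R^3$ the probability density proportional to $(1-|x|^2)^6$. For $\omega\in S^2$, the variable $x\cdot\omega$ has density $\nu(t)\propto(1-t^2)^7$. Let $q_n$ be the orthonormal polynomials for $\nu$. Their leading coefficients $k_n$ satisfy $k_n\asymp2^n$.

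Let $\mathcal O_n$ be the space of polynomials on $\mathbb B$ of degree at most $n$ that are orthogonal to all those of lower degree. By the Markov and Nikolskii inequalities, $\|h\|_{C^6}\le Cn^C\|h\|_{L^2}$ on $\mathcal O_n$. The following lemma is a weighted form of facts about ridge polynomials due to Logan and Shepp [14] and Petrushev [15].

**Lemma 4.1:** We have $q_n(x\cdot\omega)\in\mathcal O_n$, and $\langle h,q_n(x\cdot\omega)\rangle=h(\omega)/q_n(1)$ for $h\in\mathcal O_n$. If $n$ is odd, every odd polynomial $P$ of degree at most $n$ agrees on $S^2$ with some $h\in\mathcal O_n$ satisfying $\|h\|_{L^2}\le C\max_{S^2}|P|$.

*Proof:* Write $x=t\omega+\sqrt{1-t^2}\,\xi$ with $\xi\perp\omega$. The law of $\xi$ is symmetric and independent of $t$. So the conditional expectation of a polynomial $h$ given $t$ is a polynomial in $t$ of no larger degree, equal to $h(\omega)$ at $t=1$. This shows that $q_n(x\cdot\omega)\in\mathcal O_n$. For $h\in\mathcal O_n$ the conditional expectation must be a multiple of $q_n$, which gives the identity.

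Expand $P=\sum Y_l$ on $S^2$ in homogeneous harmonic polynomials, with $l=n-2j$. In terms of Jacobi polynomials, put

$$h=\sum_l Y_l(x)\,\frac{P_j^{(6,\,l+1/2)}(2|x|^2-1)}{P_j^{(6,\,l+1/2)}(1)} .$$

The terms are mutually orthogonal elements of $\mathcal O_n$ [16, §5.2], and the denominators are at least $1$. The bound follows from the Jacobi norm formula

$$\int_0^1P_j^{(6,\,l+1/2)}(2r^2-1)^2\,r^{2l+2}(1-r^2)^6dr=\frac1{2n+15}\prod_{m=1}^6\frac{j+m}{j+m+l+\frac12}\le1.\qquad∎$$

### 4.2 The kernel

Put $\Psi(r)=\int t\,g(rt)\,\nu(t)\,dt$, so that $\int x\,g(z\cdot x)=\Psi(|z|)z/|z|$. As $r\to\infty$, $\Psi$ has a positive limit, while

$$r\Psi'(r)=\int(s/r)^2\nu(s/r)g'(s)\,ds\to0.$$

Also, $\Psi(r)/r$ is positive and continuous on $[0,\infty)$. Hence for all large $R$, with $J_0=R/\Psi(R)$,

$$J_0\Psi(r)=r\ \text{ only for } r\in\{0,R\},\qquad J_0\Psi'(0)>1>J_0\Psi'(R). \tag{9}$$

Put $a_N=\int g(Rt)q_N(t)\nu(t)\,dt$. These coefficients vanish for even $N$.

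**Case A.** Fix $R$ satisfying (9), with $g$ not smooth on $(-R,R)$. The $a_N$ cannot decay faster than every power. So for some $s$ the set $\mathcal N=\{N\ge3:|a_N|\ge N^{-s}\}$ is infinite. Define

$$\Omega=\mathbb B,\qquad T_0(x,\tilde x)=J_0\,x\cdot\tilde x,\qquad u_\omega=R\,x\cdot\omega,\qquad\Gamma(t)=\min\{N\in\mathcal N:N\ge t\}.$$

Then $v_\omega=g(u_\omega)$ satisfies $T_0v_\omega=u_\omega$.

**Case B.** The function $\Theta(s)=\int g(Rt+s)\nu(t)\,dt$ is smooth and odd. Its third derivative at $0$ is $R^{-3}\int g'(s)\nu''(s/R)\,ds$, which is nonzero for large $R$. Fix such an $R$, large enough also for (9) and for $\mathcal C_R$ to contain a nonzero function with a flat point. Put $W=W_R$ and $\Gamma=e^{W}$.

We add chains of populations, each link of which triples the degree of a signal. The indices are $j=(N,l)$ with $a_N\ne0$ and $l\ge0$, and we put $n_j=3^lN$. Let $\Omega$ be a disjoint union of copies of $\mathbb B\times\mathbb B$, with coordinates $(x,x')$. One copy $\Omega_0$ has mass $1/2$, and the other copies $\Omega_j$ have masses $m_j$ proportional to $n_j^{-3}$. Define

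$$u_\omega=R\,x\cdot\omega+\sum_j\epsilon_j\,q_{n_j}(x'\cdot\omega)\mathbf 1_{\Omega_j},\qquad v_\omega=g(u_\omega),$$

with $\epsilon_j$ to be chosen below.

Define two maps $\sigma_j,\tau_j:\mathcal O_{n_j}\to L^2(\Omega)$, the source and the target of link $j$:

$$\tau_jh=h(x')\mathbf 1_{\Omega_j},\qquad\sigma_{(N,0)}h=h(x)\mathbf 1_{\Omega_0},\qquad\sigma_{(N,l+1)}h=h(x')\mathbf 1_{\Omega_{(N,l)}}.$$

By Lemma 4.1, $\sigma_j^*v_\omega$ and $\tau_j^*v_\omega$ are multiples of $q_{n_j}(x\cdot\omega)$. Call the factors $\alpha_j$ and $\tilde\alpha_j$. For $j=(N,l)$,

$$\alpha_{(N,0)}=a_N/2,\qquad\alpha_{(N,l+1)}=m_j\langle\Theta(\epsilon_jq_{n_j}),q_{3n_j}\rangle_\nu,\qquad|\alpha_j|\le1,\qquad|\tilde\alpha_j|\le L|\epsilon_j|.$$

Choose recursively $\epsilon_j=\delta n_j^{-s}\alpha_j$, with $s$ large and $\delta>0$ small. In the Taylor expansion of $\Theta$, the linear term contributes nothing to $\alpha_{(N,l+1)}$. The cubic term dominates the remainder, since $\langle q_n^3,q_{3n}\rangle_\nu=k_n^3/k_{3n}\asymp1$. Thus $|\alpha_{(N,l+1)}|\ge c\,m_j|\epsilon_j|^3$. In particular no $\alpha_j$ vanishes, and

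$$\log\frac1{|\alpha_{(N,l+1)}|}\le3\log\frac1{|\alpha_{(N,l)}|}+C\log(2n_j).$$

Dividing by $3^{l+1}$ and summing gives, with $C$ depending on $\delta$,

$$\log(n_j/|\alpha_j|)\le C\,3^l\log(2N/|a_N|). \tag{10}$$

The symmetric operator

$$S=\sum_j\delta n_j^{-s}\Big(\tau_j\sigma_j^*+\sigma_j\tau_j^*-\frac{\tilde\alpha_j}{\alpha_j}\sigma_j\sigma_j^*\Big)$$

has a uniformly convergent kernel of size $O(\delta)$. Its last two terms cancel on $v_\omega$, so $Sv_\omega=u_\omega-R\,x\cdot\omega$. By rotation invariance there is $J=J_0+O(\delta)$ with $J\int xv_\omega=R\omega$ for all $\omega$. The kernel $T_0=J\,x\cdot\tilde x+S$ therefore satisfies $T_0v_\omega=u_\omega$.

In both cases $\Gamma$ is nondecreasing and $\Gamma(t)\ge\max\{2,ct\}$. Below, $\|\cdot\|_{C^6}$ is the supremum of the $C^6$ norms over the components of $\Omega$.

**Lemma 4.2:** For every odd polynomial $P$ of degree at most $t$, where $t\ge1$, there is $\phi$ with

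$$\langle\phi,v_\omega\rangle=P(\omega)\quad(\omega\in S^2),\qquad\|\phi\|_{C^6}\le C\,\Gamma(t)^C\max_{S^2}|P|.$$

*Proof:* In Case A take $N=\Gamma(t)$ and $\phi=q_N(1)h/a_N$, with $h\in\mathcal O_N$ from Lemma 4.1.

In Case B choose $n$ with $(1+t/n)w_R(n)\le2W(t)$. Since the $a_N$ decay faster than every power,

$$E_n(g;[-R,R])\le\sum_{N\ge n}|a_N|\,\|q_N\|_\infty\le C\sup_{N\ge n}(|a_N|/N)^{1/2}.$$

So some $N\ge n$ has $\log(2N/|a_N|)\le Cw_R(n)$. Let $l$ be least with $3^lN\ge t$, and put $j=(N,l)$. Then $3^l\le3(1+t/n)$, and (10) gives $n_j/|\alpha_j|\le e^{CW(t)}$. Take $\phi=q_{n_j}(1)\sigma_jh/\alpha_j$, with $h\in\mathcal O_{n_j}$ from Lemma 4.1. ∎

### 4.3 Stability of the sphere

Let $\phi_1,\phi_2$ have finite $C^6$ norm. Let $\mathcal H$ be the span of $x_1,x_2,x_3,\phi_1,\phi_2$ in Case A, and $L^2(\Omega)$ in Case B. With $\Pi$ the orthogonal projection onto $\mathcal H$, put

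$$\mathcal G(p,\lambda)=\Pi g(T_0p-\lambda_1\phi_1-\lambda_2\phi_2),\qquad F_0(p)=-p+\mathcal G(p,0),\qquad p_\omega=\Pi v_\omega.$$

**Lemma 4.3:** If $\delta$ is fixed small enough in Case B, the following hold.

(i) $\mathcal M=\{p_\omega\}$ is an embedded $C^5$ sphere, and $\mathcal G$ is $C^5$ near $\mathcal M\times\{0\}$ and $C^1$ near $(0,0)$.

(ii) The zeros of $F_0$ are the points of $\mathcal M$ and the origin, which is hyperbolic and unstable.

(iii) $A_\omega=DF_0(p_\omega)$ has the eigenvalue $0$ with algebraic multiplicity two, and its kernel is the tangent plane of $\mathcal M$. The rest of its spectrum lies in $\{\operatorname{Re}z\le-c\}$.

*Proof:* (i) In Case B smoothness holds because $g$ is smooth, $T_0$ maps $L^2$ into $L^\infty$, and $s$ is large. In Case A the components of $\mathcal G$ have the form

$$\int h(x)\,g\big(z\cdot x-\lambda\cdot\phi(x)\big)(1-|x|^2)_+^6\,dx,$$

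where $h$ and $\phi$ may be extended to compactly supported $C^6$ functions on $\mathbb R^3$. For $z\ne0$ and small $\lambda$, take the argument of $g$ as one of the integration variables. The parameters then occur only in a $C^5$ factor. Near the origin we use that $g$ is $C^1$ near $0$. The sphere is embedded because $\int xp_\omega$ is a fixed positive multiple of $\omega$.

(ii), (iii) First take $T_0=J_0\,x\cdot\tilde x$. Zeros of $F_0$ correspond to fixed points of $z\mapsto J_0\Psi(|z|)z/|z|$. The nonzero eigenvalues of $I+DF_0$ are those of the Jacobian of this map. They are $1,1,J_0\Psi'(R)$ on the sphere and $J_0\Psi'(0)$ at the origin. So (9) settles Case A, and Case B for $\delta=0$.

As $\delta\to0$ in Case B, $F_0$ converges in $C^1$ on bounded sets and $\mathcal M$ converges in $C^1$. The tangent plane always lies in the kernel of $A_\omega$, so (iii) persists by continuity of spectral projections. Consequently $\|F_0(p)\|\ge c\operatorname{dist}(p,\mathcal M)$ on a neighbourhood independent of $\delta$. The origin likewise stays hyperbolic, unstable and uniformly isolated. Since the unperturbed operator is compact, zeros can accumulate as $\delta\to0$ only at unperturbed zeros. This proves (ii). ∎

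## 5 A spiral valley

In Case B we know of a flat function with approximation rate $e^{-cW}$, where $c$ may be small. Lemma 4.2 requires a large constant. The next lemma bridges this gap. Its use of measures of minimal support follows de Branges [17].

**Lemma 5.1:** In Case B, for every $k$ there is a complex function $\psi$ on $[-1,1]$ with $E_n(\psi)=O(e^{-kW(n)})$ which is flat at $0$ and does not vanish identically on any interval $[0,\epsilon]$.

*Proof:* Let $f\in\mathcal C_R$ be nonzero and flat at $\cos\tau_0$. Take the Fourier coefficients of $f(\cos(\tau+\tau_0))$, pass to real or imaginary parts, and normalize. We obtain a real sequence $(\mu_n)_{n\in\mathbb Z}$ with all moments zero, with $\mu_{n_0}=1$ for some $n_0$, and with $\sum|\mu_n|e^{aW(|n|)}<\infty$ for some $a>0$.

Fix $m$. Truncate $\mu$ far out and correct it on $m$ fixed integers other than $n_0$. This gives a finitely supported sequence with $\mu_{n_0}=1$, with moments of order less than $m$ equal to zero, and with weighted norm at most a constant $C_0$ independent of $m$. Choose such a sequence with the smallest support.

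This support has at most $m$ points besides $n_0$. Otherwise some nonzero sequence on those points has its first $m$ moments zero, and adding a suitable multiple of it removes a point without increasing the norm. By Vandermonde's determinant the support therefore has exactly $m+1$ points $\lambda$. Moreover $\mu_\lambda=1/H_m'(\lambda)$ for a polynomial $H_m$ whose zeros are these points, all simple.

Since its zeros are real, $|H_m(\lambda+\mathrm is)|\ge|s|\,|H_m'(\lambda)|$ for real $s$. Fix an integer $r$ and put $\tilde H_m(z)=\prod_{j=0}^{r-1}H_m(z-\mathrm ij)$. At its zeros $\zeta=\lambda+\mathrm ij$ we get

$$\frac1{|\tilde H_m'(\zeta)|}\le C_0^{\,r}e^{-raW(|\lambda|)},\qquad\sum_\zeta\frac{\zeta^l}{\tilde H_m'(\zeta)}=0\quad(l<m).$$

Let $m\to\infty$ along a subsequence on which all coefficients converge. By (4), we obtain numbers $c_\zeta$ with the same bound and all moments zero.

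The functions $1/H_m=\sum\mu_\lambda/(z-\lambda)$ converge to a meromorphic function with residue $1$ at $n_0$. By Hurwitz's theorem it has no nonreal zeros. Hence

$$c_{n_0}=\lim_m\prod_{j=1}^{r-1}H_m(n_0-\mathrm ij)^{-1}\ne0.$$

The function $\sum c_\zeta e^{\mathrm i\zeta y}$ is thus flat at $0$, and it is asymptotic to a nonzero periodic function as $y\to+\infty$. Let $[0,y_0]$ be the largest such interval on which it vanishes, and let $\psi$ be its translate that moves $y_0$ to $0$.

To approximate $\psi$, take $s\ge2e$. Replace the exponentials with $|\zeta|\le n/s$ by their Taylor polynomials of degree less than $n$, and drop the others. By (3) and (4),

$$E_n(\psi)=O\big((e/s)^n+e^{-(ra-1)W(n)/(2s)}\big).$$

Since $W(n)\le Cn$, it suffices to choose first $s$ and then $r$ large. ∎

For a function $h$ on $[-1,1]$ put

$$\|h\|_k=\inf\sum_l\Gamma(kd_l)^k\,\|P_l\|_\infty ,$$

where the infimum is over all expansions $h=\sum P_l$ in polynomials of degrees less than $d_l$. Then $\|h\tilde h\|_k\le\|h\|_{2k}\|\tilde h\|_{2k}$. Markov's inequality gives $\|h\|_{C^2}\le C\|h\|_4$.

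**Lemma 5.2:** For every integer $k\ge4$ there are even functions $\beta$ (real) and $B$ (complex), vanishing at $0$ and of finite norm $\|\cdot\|_k$, with the following properties. On $(0,1]$ we have $\beta>0$ and $B=be^{\mathrm i\gamma}$, where $\gamma(y)\to+\infty$ as $y\downarrow0$, and

$$\Lambda:=\frac{\beta'}\beta\ge\frac1y,\qquad\frac\beta2\le b\le\beta,\qquad\Big|\frac{b'}b-\Lambda\Big|\le\frac\Lambda8,\qquad|\gamma'|\le\frac\Lambda8 . \tag{11}$$

*Proof:* We first find even functions $b_l$, $l\ge0$, with $b_l(0)=0$ and $\sum\|b_l\|_k<\infty$, whose sum $\beta$ satisfies:

- $b_l'\ge0$, and $\beta'$ is positive and nondecreasing, on $(0,1]$;
- $b_l'/\beta'\to0$ as $y\downarrow0$, for each $l$.

Write $Ih(y)=\int_0^ysh(s)\,ds$.

In Case A choose $N_l\in\mathcal N$ for $l\ge1$, with $N_1$ large and $N_{l+1}\ge2N_l$. Put $D_0=1$ and $D_l=(1-y^2)^{\lfloor N_l/(4k)\rfloor}$. For $l\ge1$ the polynomial $I(y^{2k+2}D_l)$ has degree less than $\lfloor N_l/k\rfloor$ and supremum $O(N_l^{-k-1})$. Its norm is therefore $O(1/N_l)$. Take $b_l=I\big(y^{2k+2}(D_l-D_{l+1})\big)$. Then $\beta'=y^{2k+3}$ and $b_l'/\beta'=D_l-D_{l+1}$.

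In Case B take $\psi$ from Lemma 5.1 with a sufficiently large constant, and put $h(y)=|\psi(y)|^2+|\psi(-y)|^2$. By (3), taking products at most halves the constant in the rate. By Taylor's formula, $h/y^{2l}$ is an integral of dilates of $h^{(2l)}$. So by Markov's inequality and (4), division by $y^{2l}$ lowers the constant by at most one, whatever $l$ is. Since $\Gamma(kn)^k\le e^{k^2W(n)}$, every $I^2(h/y^{2l})$ has finite norm. Let $b_l$ be positive multiples of these functions with summable norms. Each $b_l'$ is positive and nondecreasing on $(0,1]$, and $b_l'/b_{l+1}'=O(y^2)$.

In both cases $\beta$ is convex on $[0,1]$, so $\Lambda\ge1/y$. Consider the probability vectors $(b_l/\beta)_l$ and $(b_l'/\beta')_l$. They are uniformly tight for $y$ in compact subsets of $(0,1]$, and each entry tends to $0$ as $y\downarrow0$. Put $\eta=1/100$. Starting from $l_0=0$ and $y_1=1$, choose alternately $l_j\uparrow\infty$ and $y_j\downarrow0$ so that both vectors give mass less than $\eta$

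- to $\{l\ge l_j\}$ when $y\ge y_j$;
- to $\{l<l_j\}$ when $y\le y_{j+1}$.

Define

$$B=\sum_{j\ge0}e^{\mathrm ij\eta}\sum_{l_j\le l<l_{j+1}}b_l .$$

On $[y_{j+2},y_{j+1}]$, both $B/\beta$ and $B'/\beta'$ are within $5\eta$ of $e^{\mathrm ij\eta}$. Hence the continuous argument of $B$ tends to $+\infty$, and $|B'/B-\Lambda|\le\Lambda/8$. This gives (11). ∎

On $S^2$ use the height $y=\omega_3$ and the longitude $\theta$. For a small $\varepsilon>0$ put

$$\varphi_1=y\beta(y)^2,\qquad\varphi_2=\varepsilon\operatorname{Im}\big[(\omega_1+\mathrm i\omega_2)\overline{B(y)}\big],\qquad\varphi=(\varphi_1,\varphi_2),\qquad f=\tfrac12|\varphi|^2 .$$

For $y>0$ we have $\varphi_2=\varepsilon b\sqrt{1-y^2}\sin(\theta-\gamma)$. So $f$ has a valley along $\theta=\gamma(y)$, which winds infinitely often as it descends to the equator.

The map $\varphi$ vanishes exactly on the equator, and its derivative vanishes there too. In $\{|y|\ge1/2\}$ the only critical points of $\varphi_1^2$ are the poles, which are nondegenerate maxima. Fix $\varepsilon$ so small that every critical point of $f$ in that region has a negative definite Hessian.

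Finally, $\varphi_1$ and $\varphi_2$ are series of odd polynomials. If $k$ was taken large enough, Lemma 4.2 applies term by term. It gives $\phi_1,\phi_2$ of finite $C^6$ norm with

$$\langle\phi_i,v_\omega\rangle=\varphi_i(\omega). \tag{12}$$

## 6 Trajectories that never settle

For a small $\kappa>0$ take the kernel

$$T=T_0-\kappa(\phi_1\otimes\phi_1+\phi_2\otimes\phi_2).$$

Put $\ell_i(p)=\langle\phi_i,p\rangle$. The projection $p=\Pi v$ of a solution satisfies the closed equation

$$\dot p=F_\kappa(p):=-p+\mathcal G(p,\kappa\ell(p)).$$

The equator of $\mathcal M$ still consists of stationary states, because $\ell=0$ there. In Sections 6.1 and 6.2, constants are independent of $\kappa$.

### 6.1 Motion near the sphere

Let $\partial$ denote differentiation in a direction tangent to $S^2$. From $T_0v_\omega=u_\omega$ we get $T_0(g'(u_\omega)\partial u_\omega)=\partial u_\omega$. By the symmetry of $T_0$, (12) and rotation invariance,

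$$\langle\partial u_\omega,A_\omega h\rangle=0\quad(h\in\mathcal H),\qquad\langle\partial u_\omega,g'(u_\omega)\phi_i\rangle=\partial\varphi_i,\qquad\langle\partial_au_\omega,\partial_bp_\omega\rangle=c_0\delta_{ab}. \tag{13}$$

The last identity is written in an orthonormal frame, and $c_0>0$.

The equation $\langle\nabla u_\omega,p-p_\omega\rangle=0$ therefore defines a $C^4$ map $\omega(p)$ near $\mathcal M$. Its derivative is $D\omega(p_\omega)h=c_0^{-1}\langle\nabla u_\omega,h\rangle$. The kernel of this derivative is the range of $A_\omega$, since it contains that range and both have codimension two.

Write $d=\|p-p_{\omega(p)}\|$ and $\varphi=\varphi(\omega(p))$. Then $\ell=\varphi+O(d)$. Along solutions, $\dot\omega=Z_\kappa(p):=D\omega(p)F_\kappa(p)$. By (13), both $Z_0$ and $DZ_0$ vanish on $\mathcal M$, and

$$\dot\omega=-\frac\kappa{c_0}\sum_i\ell_i\big(\nabla\varphi_i+O(d+\kappa|\ell|)\big)+O(d^2). \tag{14}$$

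**Lemma 6.1:** There are $d_0,c_1>0$ such that the following holds for small $\kappa$. Consider a solution with $d\le d_0$ for all large $t$. Either it converges to a point of the equator at the exponential rate $c_1$, or for all large $t$ it satisfies $\varphi\ne0$, $d\le C\kappa|\varphi|$ and

$$\dot\omega=-\frac\kappa{c_0}\Big[\sum_i\big(\varphi_i+O(\kappa|\varphi|)\big)\nabla\varphi_i+O(\kappa|\varphi|^2)\Big]. \tag{15}$$

*Proof:* By Lemma 4.3, choose $t_0$ so that $e^{t_0A_\omega}$ has norm at most $1/4$ on the range of $A_\omega$, for all $\omega$. Start from $p=p_\omega+h$, with $h$ in that range and $d=\|h\|$. Put $r=d^2+\kappa d+\kappa|\varphi|$. Gronwall's lemma gives, for $0\le s\le t_0$,

$$p(s)-p_\omega=e^{sA_\omega}h+O(r),\qquad\omega(s)-\omega=O(r).$$

For small $d_0$ and $\kappa$ it follows that

$$d(t_0)\le\tfrac12d+C_1\kappa|\varphi|,\qquad d(s)\le C(d+\kappa|\varphi|),\qquad|\varphi(s)-\varphi|\le Cr.$$

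If $d\le4C_1\kappa|\varphi|$, then $|\varphi(s)|\ge\frac34|\varphi|$, and so $d(t_0)\le4C_1\kappa|\varphi(t_0)|$. Thus, once this inequality holds at a large multiple of $t_0$, it holds at all later ones. If $\varphi=0$ at that moment, the solution is at rest on the equator. Otherwise the second alternative follows from (14).

If the inequality fails at all large multiples of $t_0$, then $d$ shrinks at least by the factor $3/4$ at each step. Hence $d$, $\varphi$ and $\dot p$ decay exponentially, with $c_1=t_0^{-1}\log(4/3)$. ∎

### 6.2 Stationary states

**Lemma 6.2:** For small $\kappa$, every zero of $F_\kappa$ off the equator is hyperbolic and unstable. At the equator, the derivative $DF_\kappa$ has the spectral properties stated in Lemma 4.3(iii).

*Proof:* On the equator $\ell=0$ and $\nabla\varphi_i=0$. So $DF_\kappa=A_\omega+O(\kappa)$ still annihilates the tangent plane of $\mathcal M$. This gives the second assertion.

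By compactness of $T_0$, the zeros of $F_\kappa$ approach those of $F_0$ as $\kappa\to0$. Near the origin, the origin is the only zero, and it stays hyperbolic and unstable. Any other zero $p$ off the equator has $d=O(\kappa)$ and $y\ne0$, and it makes the bracket in (15) vanish. By the symmetry $p\mapsto-p$ we may assume $y>0$.

For $0<y\le1/2$ consider the vector field $X=\Lambda^{-1}(\partial_y+\gamma'\partial_\theta)$. By (11) it is bounded, and $X\varphi_i=\lambda_i\varphi_i$ with $\lambda_1\in[2,3]$ and $\lambda_2\in[\frac12,\frac98]$. The scalar product of the bracket in (15) with $X$ is at least $(\frac12-C\kappa)|\varphi|^2>0$. So this region contains no zero.

Hence $y>1/2$ and $\nabla f(\omega)=O(\kappa)$. Thus $\omega$ is close to a critical point of $f$ with negative definite Hessian. We have $DF_\kappa(p)=A_\omega+O(\kappa)$. By perturbation theory for a semisimple eigenvalue, its two small eigenvalues are those of a matrix

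$$D\omega(p_\omega)\,DF_\kappa(p)\,\partial p_\omega+O(\kappa^2)=DZ_\kappa(p)\,\partial p_\omega+O(\kappa^2).$$

The equality uses $F_\kappa(p)=0$ and $DF_\kappa(p)\partial p_\omega=O(\kappa)$.

Since $DZ_0$ vanishes along $\mathcal M$, we have $D^2Z_0(p_\omega)[\partial p_\omega,\cdot\,]=0$. Therefore $DZ_0(p)\partial p_\omega=O(\kappa^2)$. Also, $\partial_\kappa Z_\kappa=-\nabla f/c_0$ on $\mathcal M$ at $\kappa=0$. The matrix is thus $-\kappa c_0^{-1}(\operatorname{Hess}f+o(1))$, and its eigenvalues have positive real part. The rest of the spectrum stays in the left half plane. ∎

### 6.3 Exceptional initial states

Fix a small $\kappa$. Call $p(0)$ *exceptional* if its solution converges to a zero off the equator, or converges to a point of the equator at the exponential rate $c_1$.

**Lemma 6.3:** The exceptional set is meagre in $\mathcal H$. In Case A it is also Lebesgue null.

*Proof:* We recall the usual cone estimate. Suppose that at a zero $p^*$ the derivative has an invariant splitting $X\oplus Y$, with spectrum in $\{\operatorname{Re}z\ge\lambda\}$ on $X$ and in $\{\operatorname{Re}z<\lambda\}$ on $Y$. Given $\epsilon>0$, there is a closed ball $O$ about $p^*$ such that any two solutions staying in $O$, with $p(0)-\tilde p(0)\in X$, satisfy

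$$\|p(t)-\tilde p(t)\|\ge c\,e^{(\lambda-\epsilon)t}\|p(0)-\tilde p(0)\|. \tag{16}$$

Indeed, their difference solves a linear equation whose coefficients are close to $DF_\kappa(p^*)$. In adapted norms, the cone where the $X$ component dominates is invariant, and there this component has growth rate at least $\lambda-\epsilon$.

At a zero off the equator, let $X$ be the unstable space and take $0<\epsilon<\lambda$. By (16), the closed set of points whose solutions stay in $O$ meets each translate of $X$ at most once.

At a point of the equator, let $X$ be the tangent plane, with $\lambda=0$ and $\epsilon=c_1/3$. For an integer $m$, consider the closed set of points whose solutions stay in $O$ and within $me^{-c_1t}$ of the equator for all $t\ge0$. Its image at time $t$ is covered by $O(e^{c_1t})$ balls of radius $O(e^{-c_1t})$. By (16), its intersection with a translate of $X$ is covered by $O(e^{c_1t})$ sets of diameter $O(e^{-2c_1t/3})$. Letting $t\to\infty$, we see that this intersection has zero area.

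All these closed sets have empty interior, and in Case A they are null by Fubini's theorem. The interiors of finitely many balls $O$ cover the compact set of zeros. So the exceptional set lies in countably many preimages of such sets under the flow at integer times. These flow maps are bi-Lipschitz homeomorphisms, since $F_\kappa$ is globally Lipschitz. ∎

*Proof of Theorem 2.1(b) and (c):* Let $p(0)$ be nonexceptional. Its limit set is connected and consists of zeros of $F_\kappa$, by Lemma 2.3. The zeros off the equator are isolated, so the limit set lies in the equator. Hence $d\to0$ and $y\to0$, and the second alternative of Lemma 6.1 holds. In particular $y$ eventually has a fixed sign, which we may take to be positive.

We claim that $\theta-\gamma(y)$ stays bounded. Wherever $|\varphi_2|\le\varphi_1$, we have as $y\downarrow0$

$$|\sin(\theta-\gamma)|=O(y\beta),\qquad|\nabla\varphi_2|\ge c\beta,\qquad\varphi_1+|\nabla\varphi_1|=o(\beta).$$

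So at any late time with $|\varphi_2|=\varphi_1$, equation (15) gives

$$\frac d{dt}\big(|\varphi_2|-\varphi_1\big)=-\frac\kappa{c_0}\,\varphi_1|\nabla\varphi_2|^2\big(1+O(\kappa)+o(1)\big)<0.$$

If $\sin(\theta-\gamma)$ vanishes at a late time, then $|\varphi_2|<\varphi_1$ from that time on, and $|\sin(\theta-\gamma)|$ stays below $1/2$. Otherwise $\sin(\theta-\gamma)$ eventually never vanishes. In both cases the claim follows.

Since $\gamma(y(t))\to+\infty$, we get $\theta(t)\to+\infty$. Let $v_\theta$ be the state $v_\omega$ on the equator at longitude $\theta$. From $Tv=Tp$ and $v-g(Tv)\to0$ we obtain $\|v(t)-v_{\theta(t)}\|\to0$.

It remains to move the network to $K$. The distribution function of the first coordinate maps $K$ continuously to $[0,1]$, and carries $dx/|K|$ to Lebesgue measure. A Hilbert curve, followed by spherical coordinates and inverse distribution functions, maps an interval continuously onto $\mathbb B$ or $\mathbb B\times\mathbb B$ and preserves normalized measure. In Case B we use one subinterval for each component of $\Omega$.

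This gives a measure preserving map $K\to\Omega$, which is continuous in Case A and continuous almost everywhere in Case B. Pull $T$ back by it and divide by $|K|$. Then $\mathcal H$ becomes a closed subspace of $L^2(K)$, and the projection of a solution onto $\mathcal H$ solves the same equation as before. The projection is continuous and open, so the preimage of the exceptional set is meagre. In Case A the kernel is continuous and its range lies in $\mathcal H$, which has dimension at most five. ∎

## 7 Comparison with finite networks

Replace $K$ by a finite set with counting measure. The next statement is a direct variant of the results in [4], [5].

**Proposition 7.1:** If $g$ is a piecewise analytic sigmoid, every solution of every finite symmetric network converges.

*Proof:* The space of local fields is a finite union of closed boxes. On each of them $\mathcal E$ is the restriction of an analytic function, whose gradient on the box has components $g'(u_i)\rho_i(u)$. Apply the classical Łojasiewicz inequality on each box containing a limit point $u^*$. This gives (6), and Lemma 2.3 applies. ∎

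Thus, for the clipped linear sigmoid or $s/(1+|s|)$, Theorem 2.1(c) gives a continuous kernel whose finite symmetric discretizations all converge, while the generic trajectory of the continuum does not. For these sigmoids, the failure to settle comes from the passage to a continuum.

## 8 Conclusions

We asked whether the Hopfield model with continuous topology always answers a cue with a state. For bounded symmetric kernels and the sigmoids defined in Section 2, we proved the following.

- **Criterion:** all trajectories converge for all kernels if and only if the sigmoid is quasianalytic in the sense of Section 2.1.
- **Alternative:** for every other sigmoid, some network has no stable state, and its generic trajectory makes infinitely many turns with speed tending to zero.
- **Nonsmooth sigmoids:** a continuous kernel of rank at most five suffices.
- **Finite networks:** for piecewise analytic sigmoids that are not analytic, convergence holds at every finite size and can be lost on the continuum.

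The kernels that we construct contain inhibitory terms and are not given by the Hebb rule. We do not know whether the same criterion holds if only positive semidefinite kernels are allowed.
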